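\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct[:]{[}{]}{,}{a}{}{,}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\pin}{\pi^{\rm in}}
\newcommand{\pout}{\pi^{\rm out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks[1]

\title{Accuracy of fast same-step forecasts in SUTSE models\\ and the memory needed to improve it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast same-step forecast of Yoshida and Hirose replaces the multivariate Kalman filter of a Seemingly Unrelated Time Series Equations (SUTSE) model by univariate filters and a regression among their residuals. We determine how much accuracy this can cost, and how much each series must pass to the second stage to recover it. Suppose that each series has at most $p$ states and that the noise correlation has condition number at most $\kappa$, and let $\cosh\theta=(\kappa+1)/(\kappa-1)$. The number of series and the stability margins are unrestricted. If $N$ lags of the residuals are added to the regression, the worst relative excess mean-squared error tends to $1/\sinh^2(\ell\theta)$ as $p\to\infty$ with $p^{\ell-1}\ll N\ll p^{\ell}$. For fixed $p$ it decays polynomially in $N$, with exponent $2\theta/(\log p+O(1))$ when $p\ge4$ and either $p$ or $\kappa$ is large. The same two laws hold for the best $N$ linear summaries of each series, even if these are designed from the true parameters. For time-varying models, no fixed number of summaries improves on the original method in the worst case. We also show that a least squares second stage approaches the accuracy of the full Kalman filter once the sample size is large relative to the number of series.
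\end{abstract}

\section{Introduction}
A SUTSE model gives each of $d$ time series its own state-space equations and connects the series only through the correlation of their noises. This correlation is the basis of the same-step forecast, in which some components of the current observation have arrived and another is to be predicted. For example, the load of a bus may be predicted from earlier days and from the earlier buses of the same day. The optimal forecast comes from the multivariate Kalman filter, which is expensive to fit when $d$ is large.

\citet{YH} proposed a much cheaper method. They filter each series separately and regress the current residual of the target on the current residuals already observed. They proved that the residual covariance converges and can be estimated consistently, and their experiments showed a small loss of accuracy. Their theory does not bound this loss. It is therefore natural to ask how large the loss can be, and whether it can be removed while the series are still processed separately. One remedy is to add lagged residuals to the regression, in the spirit of the prewhitening approach of \citet{HB}. More generally, each series could pass several summaries of its own past to the second stage. The question is how many are needed, and whether this number must grow with $d$.

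Known results on prediction from a finite past do not answer this question. Multivariate Baxter inequalities \citep{IKP} concern a fixed process. Exponential forgetting bounds \citep{KMTM,PT} depend on a contraction rate of the filter, which can be arbitrarily slow even for a local level model. The information argument of \citet{SKLV}, extended to continuous states by \citet{PT}, gives the rate $1/N$ without mixing. It controls the sum of the losses over all series, and its bound grows with the total state dimension. \citet{RJR} use a small bank of fixed filters when the closed-loop matrix is diagonalizable with real eigenvalues, and \citet{Song} finds the state dimension needed for a scalar long-memory target. \citet{PRK} analyze a block-diagonal Kalman filter under weak coupling.

In this study, we bound the loss of every individual same-step forecast in terms of two quantities only: the state dimension $p$ of one series and the condition number $\kappa$ of the noise correlation. For large $p$ we find the worst-case loss exactly. It is a staircase in the number of lags, with steps at $p,p^2,p^3,\dots$. For fixed $p$ we find a power law whose exponent is of order $1/(\sqrt\kappa\log p)$ for large $\kappa$. Hence the number of lags need not grow with $d$, but in the worst case it is exponential in $\sqrt\kappa$. The lower bounds apply to arbitrary linear summaries. Thus univariate Kalman residuals form an asymptotically minimax first stage, although they use no information about the correlation.

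Several tools are borrowed. The upper bound without lags is the Kantorovich inequality, long used for estimation under a wrong covariance \citep{Watson,Cleveland}. The heights of the steps are those of the Chebyshev bound for conjugate gradients, and chains are the usual hard instances for such iterations \citep{NY}. The series expansion in Section \ref{sec:upper} is that of \citet{EM}. The device of building a system from its Gram matrices comes from quantum information \citep{Uhlmann,BSS}, and our frequency splitting was suggested by quantum ordered search \citep{FGGS}. The new ingredient is that one iteration multiplies the relevant lag by a factor of order $p$ at most, and that a large group of series can attain this factor repeatedly with almost no loss of signal.

Section \ref{sec:model} defines the forecasts, and Section \ref{sec:main} states the main results. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Sections \ref{sec:tv} and \ref{sec:cons} treat time-varying models and estimation, and Section \ref{sec:end} concludes. All lemmas are proved in the Appendix.

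\section{Two-stage forecasts in the SUTSE model}\label{sec:model}
\subsection{SUTSE model}
Consider
\begin{align}\label{eq:model}
y_{j,t}=Z^{(j)}\alpha^{(j)}_t+\varepsilon_{j,t},\qquad
\alpha^{(j)}_{t+1}=T^{(j)}\alpha^{(j)}_t+\eta^{(j)}_t\qquad(j=1,\dots,d),
\end{align}
where $y_{j,t}$ is scalar. The stacked noises $\varepsilon_t\sim N(0,\Sigma_\varepsilon)$ and $\eta_t\sim N(0,\Sigma_\eta)$ are independent of each other, over time, and of the Gaussian initial state. Let $\Sigma_\varepsilon'$ and $\Sigma_\eta'$ be obtained by setting all covariances between different series to zero. Inequalities between symmetric matrices are in the positive semidefinite order.

\begin{assumption}\label{ass}\
\begin{enumerate}
\item[(1)] $\Sigma_\varepsilon>0$, and each $\alpha_t^{(j)}$ has dimension at most $p$.
\item[(2)] Each univariate model is observable, and is controllable from its state noise.
\item[(3)] For some $a>0$, we have $a\Sigma'_\varepsilon\le\Sigma_\varepsilon\le\kappa a\Sigma'_\varepsilon$ and $a\Sigma'_\eta\le\Sigma_\eta\le\kappa a\Sigma'_\eta$.
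\end{enumerate}
\end{assumption}

Let $\cM(p,\kappa)$ be the class of these models, with $d$ arbitrary. Unit and explosive roots are allowed, and there is no restriction on the signal-to-noise ratios. Throughout, $\kappa>1$ and
\[
\rho:=\frac{\kappa-1}{\kappa+1},\qquad \theta:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that }\rho\cosh\theta=1 .
\]

\subsection{Fast method with lagged residuals}
Run the Kalman filter of each series separately, and let $u_{j,t}$ be its one-step-ahead forecast error divided by its standard deviation. Except in Section \ref{sec:tv}, we work in the steady state, where $u_t=(u_{1,t},\dots,u_{d,t})^\top$ is stationary. Given the past of series $j$, the variables $y_{j,t}$ and $u_{j,t}$ determine each other affinely. We may therefore state everything in terms of $u$.

For a target $k$ and an observed set $\cA\not\ni k$, put
\[
\MSE_N(k,\cA):=V(u_{k,t}\mid u_{\cA,t},u_{t-1},\dots,u_{t-N}),\qquad 0\le N\le\infty .
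\]
The case $N=0$ is the method of \citet{YH} with the residual covariance known. The case $N=\infty$ is the multivariate Kalman filter (lemma \ref{lem:rep}). The \emph{loss} of a forecast is its mean-squared error divided by $\MSE_\infty(k,\cA)$, minus one. Define
\[
L_N(p,\kappa):=\sup_{\cM(p,\kappa)}\ \max_{k,\cA}\ \frac{\MSE_N(k,\cA)}{\MSE_\infty(k,\cA)}-1 .
\]

\subsection{General first stage}
Now let each series $j$ supply any $m$ linear functionals of $(u_{j,t-1},u_{j,t-2},\dots)$ with square-summable coefficients. We call them \emph{summaries}. They may differ between series and may depend on all the true parameters, including the correlations. As in the fast method, they are computed once and serve all pairs $(k,\cA)$. The second stage takes the conditional mean of $u_{k,t}$ given $u_{\cA,t}$ and all the summaries. Define
\[
L^*_m(p,\kappa):=\sup_{\cM(p,\kappa)}\ \inf_{\text{summaries}}\ \max_{k,\cA}\ \text{loss}.
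\]
Lags are summaries, so $L_N^*\le L_N$.

\section{Accuracy of two-stage forecasts}\label{sec:main}

\begin{theorem}\label{thm:stair}\
\begin{enumerate}
\item[(1)] For every $p\ge2$, $\ L_0(p,\kappa)=1/\sinh^2\theta=(\kappa-1)^2/(4\kappa)$.
\item[(2)] Fix $\kappa$ and an integer $\ell\ge1$. If $p\to\infty$, $N/p^{\ell-1}\to\infty$ and $N/p^\ell\to0$, then
\[
\lim L_N(p,\kappa)=\lim L_N^*(p,\kappa)=\frac1{\sinh^2(\ell\theta)} .
\]
For $\ell=1$, the condition $N\to\infty$ is not needed.
\end{enumerate}
\end{theorem}

For example, the first three steps have heights $0.125$, $0.0035$, $0.0001$ when $\kappa=2$, and $1.78$, $0.284$, $0.064$ when $\kappa=9$. The next theorem keeps $p$ fixed.

\begin{theorem}\label{thm:power}\
\begin{enumerate}
\item[(1)] Let $\gamma_0:=\min\{1/2,\ 2\theta/\log(10^6p)\}$. Then $L_N(p,\kappa)\le C(p,\kappa)(N+1)^{-\gamma_0}$ for all $N$.
\item[(2)] Let $p\ge4$ and $2\theta/\log\lfloor p/2\rfloor<\gamma\le1$. Then $L_m^*(p,\kappa)\ge c(p,\kappa,\gamma)(m+1)^{-\gamma}$ for all $m$, with $c(p,\kappa,\gamma)>0$. The same bound holds if each series instead supplies $m$ bits, computed from its past by an arbitrary measurable rule.
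\end{enumerate}
\end{theorem}

Suppose that $p\ge4$ and $\kappa\ge34$, or that $\kappa$ is arbitrary and $p$ is large enough. Then the number of lags needed for loss $\delta$, and also the number of summaries needed, is
\[
(1/\delta)^{(\log p+O(1))/(2\theta)}\qquad(\delta\to0),
\]
where the $O(1)$ term is eventually bounded by an absolute constant. Note that $1/(2\theta)\sim\sqrt\kappa/4$ as $\kappa\to\infty$.

These laws concern individual forecasts, and the average over the series behaves differently. The covariance of $(u_t,\dots,u_{t+N})$ and its conditional covariance given the past both have spectrum in $[a,\kappa a]$ by lemma \ref{lem:rep}. They differ by a matrix of rank at most $dp$, since the past acts only through the state estimation error. Comparing determinants, as in the argument of \citet{SKLV}, gives
\begin{align}\label{eq:avg}
\frac1d\sum_{k=1}^d\log\frac{\MSE_N(k,\{1,\dots,k-1\})}{\MSE_\infty(k,\{1,\dots,k-1\})}\le\frac{p\log\kappa}{N+1}.
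\end{align}
Theorem \ref{thm:power} shows that the rate $1/N$ fails for individual forecasts, and that a slower rate independent of $d$ holds for all of them.

\section{Upper bounds}\label{sec:upper}
We identify a square-summable sequence $x=(x_h)_{h\ge0}$ with the power series $x(z)=\sum_hx_hz^h$, and call $h$ the lag. A matrix acts on a vector sequence lag by lag, and $x_{>N}$ denotes the part of $x$ at lags above $N$. Define the covariance operator $G$ by
\[
\|x\|_G^2:=\ip{x}{Gx}:=V\Bigl(\sum_{h\ge0}x_h^\top u_{t-h}\Bigr).
\]
A column $\phi=P/Q$ is \emph{lossless of degree at most $p$} if $\|\phi(z)\|=1$ for $|z|=1$, the vector $P$ and the scalar $Q$ are real polynomials of degree at most $p$, and $Q$ has no zero in $|z|\le1$. We prepare three lemmas.

\begin{lemma}\label{lem:rep}
Under assumption \ref{ass}, $G=J^*RJ$. Here $R$ is a matrix with $aI\le R\le\kappa aI$, and $J$ is the isometry that multiplies the $j$th component of $x(z)$ by a lossless column $\phi_j$ of degree at most $p$. Moreover, $\MSE_\infty(k,\cA)$ is the limiting mean-squared error of the multivariate Kalman same-step forecast, in the units of $u_{k,t}$.
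\end{lemma}

Given the summaries, let $E_j$ be the span of the unit impulse at lag zero and the coefficient sequences of the summaries of series $j$. Put $E=\bigoplus_jE_j$. For $c\ne0$ supported at lag zero, let
\[
\err(E,c):=\min_{x\in E}\|G^{-1}c-x\|_G^2\big/\|G^{-1}c\|_G^2 .
\]

\begin{lemma}\label{lem:var}
If $\err(E,c)\le\delta<1$ for all $c$, then every same-step forecast has loss at most $\delta/(1-\delta)$. If $c$ is the unit impulse of series $k$ and $\cA$ consists of all the other series, then the loss equals $\err(E,c)/(1-\err(E,c))$.
\end{lemma}

Let $\Delta_i$ be the projection on the lags with $2^i\le h+1<2^{i+1}$, and define
\[
\|f\|_*:=\sum_{i\ge0}2^{i/4}\|\Delta_if\|,\qquad \Pi:=JJ^*,\qquad\Omega:=2\Pi-I,\qquad\Lambda:=26^4p .
\]

\begin{lemma}\label{lem:zoom}
Each of $J$, $\Pi$ and $\Omega$ has operator norm at most $\Lambda^{1/4}$ with respect to $\|\cdot\|_*$.
\end{lemma}

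The constant does not depend on the poles of the filters. This is why no stability margin is needed.

\begin{proof}[Proof of the upper bounds in theorems \ref{thm:stair} and \ref{thm:power}]
Multiplying $R$ by a constant does not change $\err$, so we assume that its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Let $E$ consist of the sequences supported on lags $0,\dots,N$, and let $\|c\|=1$. Since $J^*$ never increases a lag,
\begin{align}\label{eq:tail}
\|(J^*f)_{>N}\|\le\|f_{>N}\|\le\Bigl(\frac2{N+1}\Bigr)^{1/4}\|f\|_* .
\end{align}

First, consider theorem \ref{thm:stair}. The Chebyshev polynomial of degree $\ell$ gives a polynomial $\psi$ of degree $\ell-1$ with $|1-\lambda\psi(\lambda)|\le1/\cosh(\ell\theta)$ on $[\kappa^{-1/2},\kappa^{1/2}]$. Hence
\[
\|G^{-1}c-\psi(G)c\|_G\le\|G^{-1}c\|_G/\cosh(\ell\theta).
\]
For $\ell=1$ we have $\psi(G)c\in E$. Thus, for every $N$,
\begin{align}\label{eq:kant}
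\err(E,c)\le\rho^2,\qquad L_N\le\rho^2/(1-\rho^2)=1/\sinh^2\theta .
\end{align}
For $i\ge1$ we have $G^ic=J^*R(\Pi R)^{i-1}Jc$. By lemma \ref{lem:zoom} and \eqref{eq:tail}, $\|(G^ic)_{>N}\|\le\kappa^{i/2}(2\Lambda^i/(N+1))^{1/4}$. Truncating $\psi(G)c$ at lag $N$ gives
\[
\err(E,c)^{1/2}\le\frac1{\cosh(\ell\theta)}+C(\kappa,\ell)\Bigl(\frac{p^{\ell-1}}{N+1}\Bigr)^{1/4}.
\]
Lemma \ref{lem:var} now yields $\limsup L_N\le1/\sinh^2(\ell\theta)$.

Next, consider theorem \ref{thm:power}(1). Put $x=G^{-1}c$, $f=Jx$, $g=(I+R)f$ and $\hat R=(I-R)(I+R)^{-1}$. Then $\|\hat R\|\le e^{-\theta}$, $\Pi f=f$ and $\Pi Rf=Jc$. Therefore
\[
\Omega\hat Rg=\Omega f-\Omega Rf=g-2Jc,\qquad\text{so that}\qquad g=2\sum_{i\ge0}(\Omega\hat R)^iJc .
\]
The operator $\Omega$ is unitary. Using this fact, lemma \ref{lem:zoom} and $\gamma_0\le1/2$, we obtain
\[
\|((\Omega\hat R)^iJc)_{>N}\|\le e^{-i\theta}\min\Bigl\{1,\Bigl(\frac{2\Lambda^{i+1}}{N+1}\Bigr)^{1/4}\Bigr\}
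\le e^{-i\theta}\Bigl(\frac{2\Lambda^{i+1}}{N+1}\Bigr)^{\gamma_0/2}.
\]
Since $2\Lambda\le10^6p$, we have $e^{-\theta}\Lambda^{\gamma_0/2}\le2^{-\gamma_0/2}$. As $x=J^*(I+R)^{-1}g$, it follows that
\[
\|x_{>N}\|\le\|g_{>N}\|\le\frac2{1-2^{-\gamma_0/2}}\Bigl(\frac{2\Lambda}{N+1}\Bigr)^{\gamma_0/2}.
\]
Finally, $\err(E,c)\le\kappa\|x_{>N}\|^2$. By \eqref{eq:kant} and lemma \ref{lem:var}, every loss is at most $\sup_c\err(E,c)/(1-\rho^2)$, which proves the claim.
\end{proof}

\section{Lower bounds}\label{sec:lower}
A lossless filter of degree $p$ can delay a signal of duration $h$ and bandwidth $1/h$ by about $ph$. We give each frequency band its own series. The noise correlation then recombines the delayed signals into narrower bands, and the step is repeated.

\subsection{Networks and relays}
A \emph{network} consists of lossless columns $\phi_1,\dots,\phi_d$ of degree at most $p-1$, whose entries we call \emph{ports}, and a symmetric matrix $W$ indexed by the ports. We require that $\|W\|\le1$ and that the diagonal block of $W$ belonging to each series be zero. Put $R=I-\rho W$ and $G=J^*RJ$, with $J$ as before.

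\begin{lemma}\label{lem:real}
For every network and every $\sigma>0$, some model in $\cM(p,\kappa)$ has covariance operator $(G+\sigma^2I)/(1+\sigma^2)$. In the steady state of this model, $y_t$ is a constant multiple of $u_t$.
\end{lemma}

For a vector sequence $f$, let $\cK(f):=(f_h^\top f_{h'})_{h,h'\ge0}$. This is a positive operator with trace $\|f\|^2$. We write $\|\cdot\|_1$ for the trace norm.

\begin{lemma}\label{lem:link}
For any vector sequences $f$ and $g$, there is a matrix $U$ with $\|U\|\le1$ such that both $\|Ug-f\|^2$ and $\|U^\top f-g\|^2$ are at most $\|\cK(f)-\cK(g)\|_1$.
\end{lemma}

To \emph{link} two disjoint sets of ports means to place such a $U$ and its transpose in the corresponding blocks of $W$. If each port takes part in at most one link, then $\|W\|\le1$.

A \emph{relay} is a finite group of series together with a sequence $x$ on them. Each of its columns has the form $\phi_j=(\phi_j^{\rm in};\phi_j^{\rm out})/\sqrt2$, where both halves have norm one on the unit circle. The \emph{input} $f$ and the \emph{output} $g$ of the relay are defined by $\sqrt2Jx=(f;g)$. For scalars $b,b'$ we then have
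\begin{align}\label{eq:relay}
J^*(bf;b'g)=(b+b')x/\sqrt2 .
\end{align}
A pair $(\pin,\pout)$ of nonnegative summable sequences is \emph{attainable} if there are relays for which $\cK(f)$ and $\cK(g)$ are arbitrarily close in trace norm to $\Diag\pin$ and $\Diag\pout$. Sums of attainable pairs are attainable, by taking unions of relays. For any nonnegative summable $s$, the pairs $(s,s)$ and $(s,s(\cdot-1))$ are attainable, where $s(-1)=0$. Indeed, take one series for each of finitely many $h$, with sequence $\sqrt{s(h)}z^h$, with $\phi^{\rm in}=1$, and with $\phi^{\rm out}=1$ or $\phi^{\rm out}=z$, respectively.

Longer delays come from the discrete Laguerre functions, which are the unit vectors
\[
g_{\nu,r}(z)=\sum_{h\ge0}g_{\nu,r}[h]z^h:=\frac{\sqrt{1-r}}{1-\sqrt r\,z}\Bigl(\frac{z-\sqrt r}{1-\sqrt r\,z}\Bigr)^{\nu},\qquad0<r<1,\quad\nu=0,1,\dots .
\]
From now on, $q:=\lfloor p/2\rfloor-1$.

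\begin{lemma}\label{lem:relay}
Let $p\ge4$. For every finite measure $\mu$ on $(0,1)$, the following pair is attainable:
\[
\pin_\mu(h):=\int g_{0,r}[h]^2\,\mu(dr),\qquad\pout_\mu(h):=\int g_{q,r}[h]^2\,\mu(dr).
\]
\end{lemma}

\begin{lemma}\label{lem:lag}\
\begin{enumerate}
\item[(1)] For $h\ge\nu$, $\ \int_0^1g_{\nu,r}[h]^2(1-r)^{-1}dr=1/(h+\nu+1)$.
\item[(2)] For $\gamma>0$, $\ \liminf_{h\to\infty}h^{1+\gamma}\int_0^1g_{\nu,r}[h]^2(1-r)^{\gamma-1}dr\ge\Gamma(\nu+\gamma+1)/\nu!$. For $\nu=0$ the limit exists and equality holds.
\item[(3)] Let $r\ge1/2$, $h_0\ge2$ and $M=(\nu+1)/(1-r)$. With an absolute constant $C$,
\[
\sum_{h\ge h_0}g_{\nu,r}[h]^2\le4M/h_0,\qquad\sum_{h\le h_0}g_{\nu,r}[h]^2\le C\sqrt{h_0/M}.
\]
\end{enumerate}
\end{lemma}

The last lemma turns a network with long lags into a model that is hard for all summaries. Let $\lambda_M(v)$ be the sum of the $M$ largest eigenvalues of $\cK(v)$.

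\begin{lemma}\label{lem:mix}
In a network, let $c$ be the unit impulse of one series. Let $S$ be a set of other series that have the same column $\phi_j$, and suppose that $W$ vanishes between all their ports.
\begin{enumerate}
\item[(1)] If $v$ is a unit vector supported on $S$, then
\[
\frac{L_m^*}{1+L_m^*}\ge\frac{\ip{v}{G^{-1}c}^2}{\ip{c}{G^{-1}c}\ip{v}{G^{-1}v}}-C(\kappa)\lambda_{m+1}(v)^{1/2}.
\]
\item[(2)] If $v$ is the restriction of $G^{-1}c$ to $S$, then $L_m^*\ge(1-\rho)^2\{\|v\|^2-\lambda_{2m+1}(v)\}$. This also holds for summaries consisting of $m$ bits.
\end{enumerate}
\end{lemma}

\subsection{Lower bound for large $p$}
\begin{proof}[Proof of the lower bounds in theorem \ref{thm:stair}]
For part (1), take $\phi_1=z$, $\phi_2=1$ and $W_{12}=1$. The two current residuals are independent, while $u_{1,t}$ and $u_{2,t-1}$ have correlation $-\rho/(1+\sigma^2)$. Letting $\sigma\to0$ gives $L_0\ge\rho^2/(1-\rho^2)$.

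For part (2), fix $A>1$ and let $p\to\infty$. For $1\le i\le\ell$, let $\pi_i$ be the probability distribution proportional to $1/h$ on $e^{-A}q^i<h\le q^i$. On this range, $\pi_i(h)=(1+o(1))/(Ah)$. Let $\mu_i$ be the probability measure with density $1/(A(1-r))$ on $e^{-A}q^i\le1/(1-r)\le q^i$.

By lemma \ref{lem:lag}(1), $\pin_{\mu_i}\le(1+o(1))\pi_i$ on the support of $\pi_i$, and $\pout_{\mu_i}\le(1+o(1))\pi_{i+1}$ on the support of $\pi_{i+1}$. Under $\mu_i$, the variable $\log(1-r)$ is uniform on an interval of length $A$. By lemma \ref{lem:lag}(3), the masses outside these supports are therefore at most $CA^{-1}\int_0^\infty e^{-s/2}ds$. All these sequences have total mass one. Hence, for $1\le i<\ell$,
\begin{align}\label{eq:match}
\sum_h|\pin_{\mu_i}(h)-\pi_i(h)|+\sum_h|\pout_{\mu_i}(h)-\pi_{i+1}(h)|\le C/A+o(1).
\end{align}

We build a network with layers $0,\dots,\ell$.
\begin{itemize}
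\item Layer $0$ is one series with $\phi=(\sqrt{\pi_1(h)}z^h)_{h\le q}$. Let $c$ be its unit impulse, and call $g_0:=Jc$ its output. Then $\cK(g_0)=\Diag\pi_1$.
\item For $1\le i<\ell$, layer $i$ is a relay with sequence $x_i$, input $f_i$ and output $g_i$. It attains $(\pin_{\mu_i},\pout_{\mu_i})$ up to an error $1/A$.
\item Layer $\ell$ is a set $S$ of series with $\phi=1$, one for each $h$ in the support of $\pi_\ell$. Let $v$ have components $\sqrt{\pi_\ell(h)}z^h$, and call $f_\ell:=v$ its input.
\end{itemize}
Link the output ports of layer $i$ to the input ports of layer $i+1$ by applying lemma \ref{lem:link} to $g_i$ and $f_{i+1}$. Write $\approx$ for equality up to an error of norm at most $C(\kappa,\ell)A^{-1/2}+o(1)$.

For coefficients $b_i$ depending only on $\kappa$ and $\ell$, let $X=b_0c+\sqrt2\sum_{0<i<\ell}b_ix_i+b_\ell v$. By \eqref{eq:match}, the parts of $RJX$ on the input and output ports of layer $i$ are $\approx(b_i-\rho b_{i-1})f_i$ and $\approx(b_i-\rho b_{i+1})g_i$. By \eqref{eq:relay},
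\[
GX\approx(b_0-\rho b_1)c+\frac1{\sqrt2}\sum_{0<i<\ell}(2b_i-\rho b_{i-1}-\rho b_{i+1})x_i+(b_\ell-\rho b_{\ell-1})v .
\]
Put $\beta=\tanh\theta\sinh(\ell\theta)$. The choice $b_i=\cosh((\ell-i)\theta)$ gives $GX\approx\beta c$, and the choice $b_i=\cosh(i\theta)$ gives $GX\approx\beta v$. Since $\|G^{-1}\|\le1/(1-\rho)$,
\[
\ip{c}{G^{-1}c}\approx\ip{v}{G^{-1}v}\approx\cosh(\ell\theta)/\beta,\qquad\ip{v}{G^{-1}c}\approx1/\beta .
\]
Also, $\lambda_{N+1}(v)\le(N+1)\max_h\pi_\ell(h)\to0$, because $N/p^\ell\to0$. Apply lemma \ref{lem:mix}(1), let $p\to\infty$, and then let $A\to\infty$. We obtain $\liminf L_N^*/(1+L_N^*)\ge1/\cosh^2(\ell\theta)$, that is, $\liminf L_N^*\ge1/\sinh^2(\ell\theta)$.
\end{proof}

\subsection{Lower bound for fixed $p$}
\begin{proof}[Proof of theorem \ref{thm:power}(2)]
We use a feedback loop in which a power-law distribution of lags reproduces itself. Put $\lambda=e^{-2\theta}$ and $\mu(dr)=(1-r)^{\gamma-1}dr$. By lemma \ref{lem:lag}(2) and the inequality $1+\gamma/i\ge(1+1/i)^\gamma$,
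\[
\liminf_{h\to\infty}\frac{\pout_\mu(h)}{\pin_\mu(h)}\ge\prod_{i=1}^q\Bigl(1+\frac\gamma i\Bigr)\ge(q+1)^\gamma>\frac1\lambda .
\]
Let $w(h)=w_0(\lambda/2)^h$. If $w_0$ is large enough, there is $c_1>0$ such that
\begin{align}\label{eq:s}
s(h):=\frac{\lambda\pout_\mu(h)-\pin_\mu(h)+w(h)}{1-\lambda}\ge c_1(h+1)^{-1-\gamma}\qquad\text{for all }h\ge0 .
\end{align}
With $b=(2w_0/\lambda)^{1/2}$, this definition is equivalent to
\begin{align}\label{eq:balance}
\pin_\mu+w+s=\lambda\bigl\{\pout_\mu+w(\cdot-1)+s+b^2\mathbf 1_{h=0}\bigr\}.
\end{align}
Form a relay as the union of three relays that approximate $(\pin_\mu,\pout_\mu)$, $(w,w(\cdot-1))$ and $(s,s)$. Let $x$, $f$ and $g$ be its sequence, input and output. Here $\approx$ denotes an error that tends to zero as the approximation is refined. By \eqref{eq:balance}, $\cK(e^\theta f)\approx\cK((g;b))$, where $b$ is regarded as a scalar sequence at lag zero.

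Take two copies of this relay, with sequences $x^{(1)}$ and $x^{(2)}$. Add one series with $\phi=(1;1)/\sqrt2$ and unit impulse $c$. By lemma \ref{lem:link}, link the input ports of the first copy to the output ports of the second copy together with the first port of the added series. Link the remaining ports in the same way, with the copies exchanged. No link joins two ports of one series, so this is a network.

Let $X=\sqrt2(bc+x^{(1)}+x^{(2)})$. On each copy, the input and output parts of $RJX$ are $\approx(1-\rho e^\theta)f$ and $\approx(1-\rho e^{-\theta})g$. On each port of the added series, $RJX\approx(1-\rho e^{-\theta})b$. Since $\rho\cosh\theta=1$, the two relay terms cancel in \eqref{eq:relay}, and
\[
GX\approx\sqrt2\,b(1-\rho e^{-\theta})\,c .
\]
Let $S$ be the part of the first copy that approximates $(s,s)$. It satisfies the hypotheses of lemma \ref{lem:mix}. The restriction $v$ of $G^{-1}c$ to $S$ has $\cK(v)\approx b^{-2}(1-\rho e^{-\theta})^{-2}\Diag s$. We now keep $m$ fixed and let the error tend to zero. Lemma \ref{lem:mix}(2) and \eqref{eq:s} give
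\[
L_m^*\ge\frac{(1-\rho)^2c_1}{b^2}\sum_{h\ge2m+1}(h+1)^{-1-\gamma}\ge c(p,\kappa,\gamma)(m+1)^{-\gamma},
\]
and the same bound holds for bits.
\end{proof}

\section{Time-varying models}\label{sec:tv}
\citet{YH} leave the case of time-varying system matrices for future study. For worst-case accuracy, this case has a simple answer.

\begin{theorem}\label{thm:tv}
Allow arbitrary $Z_t^{(j)}$ and $T_t^{(j)}$ in \eqref{eq:model}. Suppose that assumptions \ref{ass}(1) and (3) hold, and that the initial state covariance also satisfies the inequalities in (3). Start the univariate filters from the true marginal laws. Then, at every time $t$, each fast same-step forecast based on the true $V(u_t)$ has loss at most $(\kappa-1)^2/(4\kappa)$. For every $m$ and $p\ge2$, the worst-case loss with the best $m$ linear summaries per series is also $(\kappa-1)^2/(4\kappa)$.
\end{theorem}

\begin{proof}
The residuals $u_{j,1},\dots,u_{j,t}$ are orthonormal linear combinations of the standardized noises and initial state of series $j$. Hence the covariance matrix of $(u_1,\dots,u_t)$ has spectrum in $[a,\kappa a]$. This is all that the proof of \eqref{eq:kant} uses.

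For the converse, let $H$ be a $K\times K$ Hadamard matrix, and take $t=K+2$, $\Sigma_\varepsilon=\sigma^2I$ and initial state zero. For $1\le i\le K$, let $y_{i,s}=\xi_{i,s-1}+\varepsilon_{i,s}$ for $s\ge2$. For $1\le k\le K$, let $y_{K+k,s}=\mathbf 1_{s=t}\,\xi_{K+k,k}+\varepsilon_{K+k,s}$. The latter series needs two states: one receives the noise, and the other copies it once and holds it. The noises $\xi_{j,s}$ have unit variance, and their only correlations are ${\rm Cov}(\xi_{K+k,s},\xi_{i,s})=\rho H_{ki}/\sqrt K$.

Let $\cA=\{1,\dots,K\}$ and $\rho'=\rho/(1+\sigma^2)$. The optimal forecast of $u_{K+k,t}$ is $\rho'\zeta_k$, where $\zeta_k=K^{-1/2}\sum_iH_{ki}u_{i,k+1}$. All residuals before time $t$ are independent. If $D_i$ is the projection on the summaries of series $i$, the part of $V(\zeta_k)=1$ that the summaries explain is $K^{-1}\sum_iD_i(k+1,k+1)$. Its average over $k$ is at most $m/K$. Some target therefore has loss at least $(1-m/K)/(1-\rho'^2)-1$. Let $K\to\infty$ and $\sigma\to0$.
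\end{proof}

\section{Consistency}\label{sec:cons}
We return to the steady state and estimate the second stage from $u_{1-N},\dots,u_n$. All the regressions are obtained from the single matrix $\hat G=n^{-1}\sum_{t=1}^nX_tX_t^\top$, where $X_t$ stacks $u_t,\dots,u_{t-N}$. The loss of the fitted coefficients is evaluated on an independent copy of the process.

\begin{theorem}\label{thm:ols}
Suppose that assumption \ref{ass} holds and $n\ge400\kappa d(N+1)^2$. With probability at least $1-2e^{-d(N+1)}$, simultaneously for all $(k,\cA)$, the least squares forecast satisfies
\[
1+\text{loss}\le\bigl(1+L_N(p,\kappa)\bigr)\Bigl(1+\frac{100\kappa d(N+1)^2}n\Bigr).
\]
In particular, $N+1=\lceil(n/d)^{1/(2+\gamma_0)}\rceil$ gives loss $O((d/n)^{\gamma_0/(2+\gamma_0)})$ as $n/d\to\infty$, uniformly over $\cM(p,\kappa)$.
\end{theorem}

\begin{proof}
Put $D=d(N+1)$ and $y=4\kappa d(N+1)^2/n\le1/100$. Fix $x\in\mathbb R^D$ with $\|x\|_G=1$. The covariance matrix of $(x^\top X_t)_{t\le n}$ has trace $n$. Its norm is at most $\kappa a\sup_{|z|=1}\|x(z)\|^2\le\kappa(N+1)$. By Lemma 1 of \citet{LM}, a sum $\sum_iw_i\chi_i^2$ of independent $\chi^2_1$ variables with $w_i\ge0$ deviates from its mean by more than $2\|w\|_2\sqrt s+2\|w\|_\infty s$ with probability at most $2e^{-s}$. With $s=4D$, this gives $|x^\top\hat Gx-1|\le2\sqrt y+2y$ except with probability $2e^{-4D}$. Using a $1/4$-net of at most $9^D$ points, we obtain, with the stated probability,
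\[
|x^\top\hat Gx'-\ip{x}{Gx'}|\le\delta\|x\|_G\|x'\|_G\quad\text{for all }x,x',\qquad\delta:=4.4\sqrt y .
\]
The coefficient vectors of the possible forecast errors for $(k,\cA)$ form an affine set. Let $x^\circ$ and $\hat x$ minimize the true and the empirical quadratic form on this set, and put $w=\hat x-x^\circ$. The normal equations are $\ip{x^\circ}{Gw}=0$ and $\hat x^\top\hat Gw=0$. Hence $\|w\|_G^2=\ip{\hat x}{Gw}\le\delta\|\hat x\|_G\|w\|_G$. It follows that $\|\hat x\|_G^2\le\|x^\circ\|_G^2/(1-\delta^2)\le(1+25y)\MSE_N(k,\cA)$. The last claim follows from theorem \ref{thm:power}(1).
\end{proof}

\section{Concluding remarks}\label{sec:end}
We have shown that univariate Kalman filters followed by a regression can approach every same-step forecast of the multivariate filter, with a number of lags that depends neither on $d$ nor on a stability margin. For large $p$ we found the exact worst-case trade-off between memory and accuracy, and no other linear first stage improves on it. The upper bounds remain valid when $\Sigma'_\varepsilon$ and $\Sigma'_\eta$ are any block-diagonal working covariances that satisfy assumption \ref{ass}. Thus the first-stage variances need only be right up to constant factors, although $Z^{(j)}$ and $T^{(j)}$ are taken as known.

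Some questions remain. For fixed $p$, there is a gap between the constants $\lfloor p/2\rfloor$ and $10^6p$ in theorem \ref{thm:power}; we have not tried to optimize the latter. The models that need long memory are specially constructed and have correlated state noise, and by \eqref{eq:avg} most of their sequential forecasts are easy. We have not determined the worst case when only the observation noise is correlated. Finally, a strong common factor makes $\kappa$ grow with $d$. The simulation of \citet{YH}, where $\kappa=d+1$, is an example, and a sharp analysis of such models would have to use their factor structure.

\section*{Appendix}
\appendix
\section{Proof of lemmas}
Integrals without a stated measure are over the unit circle with normalized arc length.

\begin{proof}[Proof of lemma \ref{lem:rep}]
We use the following standard facts \citep{AM}. For an observable and controllable model with nonsingular observation noise, the Riccati recursion has a limit that does not depend on the initial covariance, and the limiting closed-loop matrix is stable.

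Let $Z$ and $T$ be the block-diagonal system matrices. Let $K'$ be the block-diagonal limiting gain of the univariate filters, $\tilde\alpha_t$ their state prediction error, and $v_t'$ their unstandardized residual. Then
\begin{align}\label{eq:errsys}
v_t'=Z\tilde\alpha_t+\varepsilon_t,\qquad\tilde\alpha_{t+1}=T\tilde\alpha_t-TK'v_t'+\eta_t .
\end{align}
Write $(\varepsilon_{j,t};\eta_t^{(j)})=B_j\xi_{j,t}$, where $B_j$ has full column rank and $B_jB_j^\top$ is the covariance used by the $j$th filter. By assumption \ref{ass}(3), $R:=V(\xi_t)$ lies between $aI$ and $\kappa aI$. By \eqref{eq:errsys}, $u_{j,t}=\sum_h\phi_{j,h}^\top\xi_{j,t-h}$, where $\phi_j^\top$ is the transfer function of a stable system with at most $p$ states. When $\xi_{j,t}$ is standard white noise, so is $u_{j,t}$. Hence $\|\phi_j\|=1$ on the circle, and $G=J^*RJ$.

The joint model is observable, and it is controllable because $\Sigma_\eta$ and $\Sigma'_\eta$ have the same range. System \eqref{eq:errsys} is this model with an additional observed input. Its conditional covariances therefore obey the same Riccati recursion. So $V(v_t'\mid v_{t-1}',v'_{t-2},\dots)$ is the limiting innovation covariance of the multivariate filter. Both same-step errors are the same Schur complement of this matrix.
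\end{proof}

\begin{proof}[Proof of lemma \ref{lem:var}]
Let $V_E$ be the covariance of $u_t$ given the summaries, and $V_\infty$ its covariance given the whole past. The minimum of $\|x\|_G^2$ over $x\in E$ with prescribed $x_0$ is $x_0^\top V_Ex_0$. Hence
\[
c^\top V_E^{-1}c=\max_{x\in E}\{2\ip{x}{c}-\|x\|_G^2\}=(1-\err(E,c))\ip{c}{G^{-1}c}.
\]
In the same way, $c^\top V_\infty^{-1}c=\ip{c}{G^{-1}c}$. If $\err\le\delta$ for all $c$, then $V_E\le V_\infty/(1-\delta)$. The mean-squared error for $(k,\cA)$ is the minimum of $x_0^\top V_Ex_0$ over the vectors supported on $\cA\cup\{k\}$ with $k$th entry one. This proves the first claim. When $\cA$ consists of all other series, the minimum is $1/V_E^{-1}(k,k)$, which proves the second.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:zoom}]
For a lossless $\phi=P/Q$, define its group delay on the circle by
\[
\tau_\phi(z):=\operatorname{Re}\{\phi(z)^*z\phi'(z)\}=\tfrac12\partial_r\|\phi(rz)\|^2\big|_{r=1}.
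\]
It is nonnegative by the maximum principle. The function $B(z)=z^pQ(1/z)/Q(z)$ is a Blaschke product of degree $p$, so $\int\tau_B=p$. The column $z^pP(1/z)/Q(z)$ is lossless and equals $B\bar\phi$ on the circle. Its group delay is $\tau_B-\tau_\phi$, which is therefore nonnegative. Hence $\int\tau_\phi\le p$. For a scalar $x$ that is analytic on the closed disc, Parseval's identity and the product rule give
\begin{align}\label{eq:delay}
\sum_hh\|(\phi x)_h\|^2=\sum_hh|x_h|^2+\int|x|^2\tau_\phi .
\end{align}
If $x$ is supported on $h+1\le M$, then $|x(z)|^2\le M\|x\|^2$ on the circle. Summing \eqref{eq:delay} over the series, we obtain $\sum_h(h+1)\|(Jx)_h\|^2\le(p+1)M\|x\|^2$ for vector sequences with this support.

The contraction $J^*$ preserves this support condition. Taking $M=2^{i+1}$, we find that $\|\Delta_{i+s}J\Delta_i\|^2$ and $\|\Delta_{i+s}\Pi\Delta_i\|^2$ are at most $4p2^{-s}$. For $s\ge1$ we have $\Delta_{i+s}\Omega\Delta_i=2\Delta_{i+s}\Pi\Delta_i$. So for all three operators and all $s$, the corresponding block has norm at most $\min\{1,(16p2^{-s})^{1/2}\}$. The norm with respect to $\|\cdot\|_*$ is therefore at most
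\[
\sum_{s\in\mathbb Z}2^{s/4}\min\{1,(16p2^{-s})^{1/2}\}\le\frac{2(16p)^{1/4}}{1-2^{-1/4}}\le26p^{1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:real}]
The row $z\phi_j(z)^\top$ is stable and strictly causal. It has one output, and its numerators and common denominator have degree at most $p$. Hence it has a minimal realization $zZ^{(j)}(I-zT^{(j)})^{-1}B_j$ with at most $p$ states, which is observable and controllable. Let $V(\xi_t)=R$, $\eta^{(j)}_t=B_j\xi_{j,t}$ and $\Sigma_\varepsilon=\sigma^2I$. The matrix $R$ has identity diagonal blocks and spectrum in $[1-\rho,1+\rho]$. Thus assumption \ref{ass}(3) holds with $a=1-\rho$. In the steady state, each $y_{j,t}$ is white noise with variance $1+\sigma^2$. So $u_t=y_t/\sqrt{1+\sigma^2}$, and this process has the stated covariance operator.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:link}]
Append zero components so that $f$ and $g$ have the same number of components. Regard them as operators $F_1$ and $F_2$ whose columns are the component sequences. Then $\cK(f)=F_1F_1^*$ and $\cK(g)=F_2F_2^*$. The minimum of $\|Ug-f\|^2=\|U^\top f-g\|^2$ over orthogonal $U$ is $\tr\cK(f)+\tr\cK(g)-2\|F_1^*F_2\|_1$. By polar decomposition,
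\[
\|F_1^*F_2\|_1=\|\cK(f)^{1/2}\cK(g)^{1/2}\|_1\ge\tr\{\cK(f)^{1/2}\cK(g)^{1/2}\}.
\]
The minimum is thus at most $\tr\{(\cK(f)^{1/2}-\cK(g)^{1/2})^2\}$. For positive trace-class operators this is at most $\|\cK(f)-\cK(g)\|_1$, by the inequality of \citet{PS}. Deleting the appended rows or columns of $U$ increases neither its norm nor the two errors.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:relay}]
Fix $r$ and $\omega$. Let $f$ and $g$ be the real sequences with two components
\[
f_h=g_{0,r}[h](\cos h\omega;\ \sin h\omega),\qquad g_h=g_{q,r}[h](\cos h\omega;\ \sin h\omega).
\]
On the circle, $|g_{q,r}|=|g_{0,r}|$. Therefore
\[
\|f(z)\|^2=\tfrac12\bigl\{|g_{0,r}(e^{i\omega}z)|^2+|g_{0,r}(e^{-i\omega}z)|^2\bigr\}=\|g(z)\|^2>0 .
\]
Put $Q(z)=(1-\sqrt re^{i\omega}z)(1-\sqrt re^{-i\omega}z)$. Then $Qf$ and $Q^{q+1}g$ are real vector polynomials of degree at most $1$ and $2q+1$. By the Fej\'er--Riesz theorem, $\|Qf\|^2=|Q_0|^2$ on the circle for a real polynomial $Q_0$ of degree at most one with no zero in the closed disc. Set $x=Q_0/Q$, $\phi^{\rm in}=f/x$ and $\phi^{\rm out}=g/x$. Both columns have norm one on the circle. They have the common denominator $Q_0Q^q$, and all degrees are at most $2q+1\le p-1$. This is a relay with one series, with input $f$ and output $g$.

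The $(h,h')$ entry of $\cK(g)$ is $g_{q,r}[h]g_{q,r}[h']\cos((h-h')\omega)$, and similarly for $f$. Integration with respect to $\mu(dr)\,d\omega/(2\pi)$ gives $\Diag\pin_\mu$ and $\Diag\pout_\mu$. The pair $(\cK(f),\cK(g))$ is bounded and continuous in trace norm as a function of $(r,\omega)$. Its integral is therefore a limit of finite sums with positive weights. Each such sum is realized by taking one series for each term and multiplying its $x$ by the square root of the weight.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:lag}]
For $h\ge\nu$, the binomial expansion gives $g_{\nu,r}[h]^2=(1-r)r^{h-\nu}P(r)^2$, where
\[
P(r)=\sum_{i=0}^\nu\binom\nu i\binom{h+i}\nu(-r)^i=\frac{r^{\nu-h}}{\nu!}\frac{d^\nu}{dr^\nu}\{r^h(1-r)^\nu\}.
\]
By Rodrigues' formula, $P$ is an orthogonal polynomial of degree $\nu$ for the weight $r^{h-\nu}$ on $(0,1)$. Its leading coefficient is $\pm\binom{h+\nu}\nu$. Among monic polynomials of a given degree, the orthogonal one has the least norm. The norm formula for Jacobi polynomials \citep{Szego} therefore gives, for $\gamma\ge0$,
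\[
\int_0^1r^{h-\nu}(1-r)^\gamma P(r)^2dr\ge\binom{h+\nu}\nu^2\frac{\nu!\,h!\,\Gamma(\nu+\gamma+1)\Gamma(h+\gamma+1)}{\Gamma(h+\nu+\gamma+1)\Gamma(h+\nu+\gamma+2)},
\]
with equality if $\gamma=0$ or $\nu=0$. The right side equals $1/(h+\nu+1)$ for $\gamma=0$. As $h\to\infty$, it is asymptotic to $h^{-1-\gamma}\Gamma(\nu+\gamma+1)/\nu!$. This proves (1) and (2).

The group delay of $(z-\sqrt r)/(1-\sqrt rz)$ is at most $(1+\sqrt r)/(1-\sqrt r)\le4/(1-r)$. By \eqref{eq:delay}, $\sum_hh\,g_{\nu,r}[h]^2\le(r+4\nu)/(1-r)\le4M$. Markov's inequality gives the first bound in (3).

For the second bound, let $z=\sqrt{1-1/h_0}\,e^{i\omega}$ with $|\omega|\le\pi$, and put $Y=(1-r)/|1-\sqrt rz|^2$. Then $Y\le\pi^2(1-r)/(2\omega^2)$, and
\[
|g_{\nu,r}(z)|^2=Y(1-Y/h_0)^\nu\le\min\{Y,\ h_0/(\nu+1)\}.
\]
Integration over $\omega$ gives $\sum_h(1-1/h_0)^hg_{\nu,r}[h]^2\le C\sqrt{h_0/M}$. Finally, $(1-1/h_0)^h\ge1/4$ for $h\le h_0$.
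\end{proof}

\begin{proof}[Proof of lemma \ref{lem:mix}]
Add unlinked series with the same column until $K=|S|$ is a power of two. Let $H$ be a $K\times K$ Hadamard matrix. Take $K$ independent copies of the network, and denote series $j\in S$ of copy $k$ by $[k,j]$, with indices modulo $K$. Replace these $K^2$ series by the combinations
\[
(i,b):=K^{-1/2}\sum_kH_{bk}\,[k,k+i].
\]
This is an orthogonal transformation among series that have the same column and independent noises. Hence the result is again a network. Let $c^{(k)}$ and $v^{(k)}$ be the images of $c$ and $v$ from copy $k$. If $v_j$ denotes the component of $v$ on series $j$, then the component of $v^{(k)}$ on $(i,b)$ is $K^{-1/2}H_{bk}v_{k+i}$. Let $D_{ib}$ be any operators with $0\le D_{ib}\le I$ and $\tr D_{ib}\le M$. Then
\begin{align}\label{eq:hide}
\frac1K\sum_k\sum_{i,b}\ip{v^{(k)}_{ib}}{D_{ib}v^{(k)}_{ib}}=\frac1{K^2}\sum_{i,b}\tr\{D_{ib}\cK(v)\}\le\lambda_M(v).
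\end{align}
We realize the new network by lemma \ref{lem:real}. The claimed bounds are continuous in $G$, so we may prove them for $(G+\sigma^2I)/(1+\sigma^2)$ and let $\sigma\to0$. We keep the notation $G$. In both parts, the target is the distinguished series of a suitable copy $k$, the set $\cA$ consists of all other series, and $x=G^{-1}c^{(k)}$.

For (1), let $D_{ib}$ be the projection on $E_{ib}$, which has rank at most $m+1$. By \eqref{eq:hide}, for some $k$ there is $v'\perp E$ with $\|v'-v^{(k)}\|^2\le\lambda_{m+1}(v)$. For every $x'\in E$,
\[
\ip{v'}{x}^2=\ip{v'}{x-x'}^2\le\ip{v'}{G^{-1}v'}\,\|x-x'\|_G^2 .
\]
Thus $\err(E,c^{(k)})$ is at least the quotient in (1) with $v'$ in place of $v$. This quotient is at most one. It is Lipschitz within distance $1/2$ of a unit vector, with a constant depending only on $\kappa$. Lemma \ref{lem:var} completes the proof of (1).

For (2), note that $G\ge(1-\rho)I$. We can therefore write the present and past of $u$ as $u'+w$, where the entries of $w$ are independent $N(0,1-\rho)$ variables, independent of $u'$. Let $w_j$ be the part of $w$ that belongs to series $j$. Let $\mathcal F$ be generated by $u'$, the lag-zero entries of $w$, and all the summaries. Given $u'$, each summary depends only on its own $w_j$. Hence the $w_j$ are conditionally independent given $\mathcal F$.

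Put $D_j=V(E(w_j\mid\mathcal F))/(1-\rho)$, so that $0\le D_j\le I$. For linear summaries, $D_j$ is a projection of rank at most $m+1$. For bits, recall that a law with mean $\mu$ has relative entropy at least $\|\mu\|^2/(2(1-\rho))$ with respect to $N(0,(1-\rho)I)$. Given $u'$, the mutual information between the bits and the past of $w_j$ is at most $m\log2$. Hence $\tr D_j\le1+2m\log2$. In both cases, $\tr D_j\le2m+1$.

The optimal forecast is $\hat u=\sum_h(c^{(k)}-x/\ip{x}{c^{(k)}})_h^\top u_{t-h}$, and its mean-squared error is $1/\ip{x}{c^{(k)}}$. Every two-stage forecast is $\mathcal F$-measurable, so its excess mean-squared error is at least $E\,V(\hat u\mid\mathcal F)$. By conditional independence, its loss is at least
\[
\frac{1-\rho}{\ip{x}{c^{(k)}}}\sum_{i,b}\ip{v^{(k)}_{ib}}{(I-D_{ib})v^{(k)}_{ib}} .
\]
Now use $\ip{x}{c^{(k)}}\le1/(1-\rho)$, and choose $k$ by \eqref{eq:hide} with $M=2m+1$.
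\end{proof}

\end{document}
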